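# A Phase Transition for Distributional Offline Policy Evaluation in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the distribution of a policy's discounted return can be estimated from offline data in total variation distance. For regenerative Markov decision processes with finitely many reward vectors, we show that there is a sharp threshold $\gamma_c$ on the discount factor. With scalar rewards, $\gamma_c=2^{-h}$, where $h$ is the entropy rate of the reward sequence. For $\gamma>\gamma_c$ outside a set of Hausdorff dimension zero, the return has a density and distributional Bellman iteration converges geometrically in total variation. Under its usual realizability and coverage conditions, Fitted Likelihood Estimation then attains the parametric rate up to logarithms. For every $\gamma<\gamma_c$, the return distribution is singular, and on arbitrarily small perturbations of the process every estimator has error exactly one at every sample size. Both results follow from a formula for the dimension of the return distribution, valid for every discount factor and every reward dimension.

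## 1 Introduction

An estimate of a return distribution is most useful when it is accurate in total variation (TV), because it then predicts the probability of every event. Wu, Uehara and Sun (2023) obtained such a guarantee for finite-horizon offline policy evaluation (OPE). Their algorithm, Fitted Likelihood Estimation (FLE), fits a density to each Bellman backup by maximum likelihood estimation (MLE). For discounted problems they obtained only a Wasserstein guarantee, noting that the Bellman operator does not contract TV.

Two questions remain. Is TV accuracy attainable under discounting? And does the discounted return have a density for a likelihood-based method to estimate? Neither question is difficult if the rewards carry independent smooth noise. We treat rewards with finitely many values, as in every tabular problem with a deterministic reward function. Any smoothness must then come from the dynamics.

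We show that the answer is governed by entropy. Each step shrinks the scale of the remaining return by a factor $\gamma$, so a density needs $\log_2(1/\gamma)$ fresh bits per step in every direction. Our results are as follows.

- **Dimension (Theorem 4.1).** We compute the dimension of the return distribution for every $\gamma$, for vector rewards with temporal dependence.
- **Enough entropy (Theorems 4.2 and 4.3).** Outside a zero-dimensional set of discount factors, Bellman iteration converges geometrically in TV. Unmodified FLE inherits a TV guarantee.
- **Too little entropy (Theorem 4.5).** No density exists, and no estimator of any kind is consistent near the given process.

Some exceptional set is unavoidable (Section 5).

The main tool is an entropy inequality (Lemma A.2). It shows that entropy hidden below the natural scale of a block of rewards can be extracted as fair coin flips. Coins from many blocks can then be moved to a common scale, where they smooth the return.

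### 1.1 Related Works

**Distributional policy evaluation.** Bellemare, Dabney and Munos (2017) observed that the Bellman operator contracts Wasserstein distances but not TV. Sharp tabular Wasserstein rates are due to Rowland et al. (2024) and Peng et al. (2024). Hong et al. (2025) and Kuang et al. (2026) develop further fitted methods. Zhang et al. (2023) prove tabular TV bounds, assuming that rewards have smooth densities. We know of no earlier TV estimation guarantee for discounted problems with recurring discrete rewards.

**Dimension of self-similar measures.** With i.i.d. rewards, the return distribution is a self-similar measure. Hochman (2014, 2015) studied its dimension under exponential separation and identified the role of saturated subspaces in $\mathbb R^d$. Jordan and Rapaport (2021) treated ergodic scalar digits under the same separation. Varjú (2019b) treated Bernoulli convolutions with transcendental parameter.

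A recent preprint (OpenAI, 2026) gives the entropy-rate formula for all self-similar measures on the line. It covers Theorem 4.1 for i.i.d. scalar rewards, and we claim no priority for that case. We know it only through its abstract and do not use it, and its proof may overlap with ours. Theorem 4.1 allows both dependence and $d>1$, with no separation condition.

Decomposing a law into two-point laws appears in Varjú (2019a). Accumulating variance from many blocks at one scale is the method of Kittle and Kogler (2024).

**Absolute continuity.** Solomyak (1995) proved absolute continuity of Bernoulli convolutions for almost every parameter above $1/2$. Shmerkin (2014) and Shmerkin and Solomyak (2016) convolved a measure of full dimension with one whose Fourier transform decays, using the Erdős–Kahane argument (Erdős, 1940; Kahane, 1971). Saglietti et al. (2018) combined this with a decomposition into random convolutions. Our proof of Theorem 4.2 follows that strategy. For dependent digits, Bárány et al. (2022) obtain densities under transversality, a condition that fails here for $\gamma$ near one.

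## 2 Preliminaries

**Notations.** Logarithms are in base two. We write $H$ for Shannon entropy, $H_2$ for binary entropy, and $d_{tv}(P,Q)=\|P-Q\|_1/2$. A distribution *has dimension $D$* if it is concentrated on a Borel set of Hausdorff dimension $D$ and gives zero mass to every Borel set of smaller dimension. Distributions of different dimensions are mutually singular.

### 2.1 Discounted Infinite-Horizon MDPs

Fix a Markov decision process (MDP) on standard Borel spaces, an initial distribution and a policy $\pi$. Let $s_t=(x_t,a_t)$ be the state-action pair at time $t\ge0$, with law $d_t$. The rewards $r_t$ lie in a finite set $\mathcal R\subset\mathbb R^d$. Put
$$G_n=\sum_{t<n}\gamma^tr_t,\qquad G=G_\infty,\qquad \chi=\log(1/\gamma).$$
The law of $G$ is $Z^\pi$, and its law given $s_0=s$ is $\bar Z^\pi(s)$. The Bellman backup $[\mathcal T^\pi f](s)$ is the law of $r_0+\gamma y$, where $s_0=s$ and $y\sim f(s_1)$.

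The following assumption is in force throughout.

**Assumption 2.1 (Regeneration).** There are $\ell\ge1$, $\beta_0>0$, a state-action distribution $\nu$ and a kernel $q_s\in\Delta(\mathcal R^\ell)$ such that, for all $s$,
$$\mathrm{Law}\big((r_0,\dots,r_{\ell-1}),s_\ell\mid s_0=s\big)\ \ge\ \beta_0\,q_s\otimes\nu .$$

This holds for every tabular MDP that is unichain and aperiodic under $\pi$, with $\nu$ a point mass at a recurrent pair. It also holds for block MDPs with such a latent chain, and on general state spaces when all transition distributions share a common component. It implies that the process has a unique stationary version, which is mixing.

### 2.2 Offline Policy Evaluation Setup

We observe $n$ independent tuples $(x,a,r,x')$ with $(x,a)\sim\rho$. FLE starts from some $\hat f_0$ and, in rounds $t=1,\dots,T$, fits $\hat f_t$ by MLE to samples of $\mathcal T^\pi\hat f_{t-1}$. It returns $\hat f=\mathbb E_{s\sim d_0}\hat f_T(s)$. We take $\hat f_0=f_0$, where $f_0(s)$ is the uniform distribution on one fixed cube for all $s$.

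## 3 The Critical Discount Factor

For a real matrix $B$ with $d$ columns, define
$$h(B)=\lim_{n\to\infty}\frac1nH(BG_n),\qquad h_k=\inf_{B\in\mathbb R^{k\times d},\ \operatorname{rank}B=k}h(B),\qquad h_0=0 .$$
Entropy rates refer to the stationary process. By subadditivity, the limit exists and equals the infimum over $n$.

**Definition 3.1.** The problem is *supercritical* if $h_k>k\chi$ for all $1\le k\le d$. It is *subcritical* if $h_k<k\chi$ for some $k$.

The numbers $h_k$ depend on $\gamma$ only through algebraic coincidences. Let $\mathbb F$ be the countable field generated by the coordinates of $\mathcal R$. For a matrix $A(z)$ over $\mathbb F[z]$, let
$$h^*(A)=\lim_{n\to\infty}\frac1nH\Big(A(z)\sum_{t<n}r_tz^t\Big).$$
This is the entropy rate of the rewards after the linear filter $A$. Let $h_k^*$ be its infimum over $k\times d$ matrices of rank $k$, and set
$$\gamma_c=\max_{1\le k\le d}2^{-h_k^*/k}.$$

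**Lemma 3.2.** Every $\gamma<\gamma_c$ is subcritical. All but countably many $\gamma>\gamma_c$ are supercritical.

A filter of rank $d$ is injective, so $h_d^*$ is the entropy rate $h$ of the rewards. Thus $\gamma_c\ge2^{-h/d}$, with equality when $d=1$.

## 4 Theoretical Analysis

We first describe the return distribution and then treat the two sides of the threshold. The proofs are in Appendix B.

### 4.1 Dimension of the Return

**Theorem 4.1.** For every $\gamma\in(0,1)$, the distribution $Z^\pi$ has dimension
$$D=\min_{0\le k\le d}\Big(d-k+\frac{h_k}{\chi}\Big).$$

So a projection with too little entropy is the only obstruction to full dimension.

### 4.2 Above the Threshold

**Theorem 4.2.** There is a set $E\subset(0,1)$ of Hausdorff dimension zero, the same for all MDPs, with the following property. If $\gamma\notin E$ and the problem is supercritical, then every $\bar Z^\pi(s)$ has a Lebesgue density. Moreover, there are $C_0,\kappa>0$ such that for all $T$,
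$$\sup_s\ d_{tv}\big([(\mathcal T^\pi)^Tf_0](s),\ \bar Z^\pi(s)\big)\le C_02^{-\kappa T}.$$

The constants depend on the MDP, the policy, $\gamma$ and $f_0$. This convergence replaces contraction in the reduction from OPE to supervised learning.

**Theorem 4.3.** In the setting of Theorem 4.2, suppose that $d_t\le w_t\rho$ for numbers $w_t$, and that
$$\mathbb E_{s\sim\rho}\,d_{tv}^2\big(\hat f_t(s),[\mathcal T^\pi\hat f_{t-1}](s)\big)\le\zeta^2\qquad(1\le t\le T).$$
Then
$$d_{tv}(\hat f,Z^\pi)\le\zeta\sum_{t<T}\sqrt{w_t}+C_02^{-\kappa T}.$$

To bound $\zeta$, we use Lemma C.3 of Wu et al. (2023). Suppose a class $\mathcal F$ of conditional densities on a domain of volume $|\mathcal Y|$ contains the target. With probability $1-\delta$, MLE from $n'$ samples then has mean squared TV error at most $10\ln(N/\delta)/n'$, where $N$ is the bracketing number $N_{[]}((n'|\mathcal Y|)^{-1},\mathcal F,\|\cdot\|_\infty)$.

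**Corollary 4.4.** In the setting of Theorem 4.2, let $d_t\le C\rho$ for all $t$, and take $T=\lceil\log^2n\rceil$.

1. Suppose FLE uses $n/T$ fresh samples and a class $\mathcal F_t$ in round $t$. Assume $\mathcal F_0=\{f_0\}$, $\mathcal T^\pi\mathcal F_{t-1}\subset\mathcal F_t$, and that all bracketing numbers are at most $N$. With probability $1-\delta$,
$$d_{tv}(\hat f,Z^\pi)=\widetilde O\Big(\sqrt{C\log(N/\delta)/n}\Big).$$
2. In a tabular MDP, $T$ backups of $f_0$ through the empirical model have expected TV error $O(n^{-1/2}\log^2n)$.

If only the discounted occupancy is covered, then $w_t=O(\gamma^{-t})$. Optimizing $T$ in Theorem 4.3 still gives the polynomial rate $O(\zeta^{2\kappa/(2\kappa+\chi)})$.

### 4.3 Below the Threshold

For $v\in\mathbb R^d$, let $M_\theta$ be the MDP in which $v$ is added to each reward independently with probability $\theta$. Write $Z_\theta^\pi$ for its return distribution.

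**Theorem 4.5.** Suppose the problem is subcritical.

1. $Z^\pi$ is at TV distance one from every distribution with a Lebesgue density.
2. For every $\varepsilon>0$ there are $v$ with $|v|\le\varepsilon$ and an uncountable $\Theta\subset(0,\varepsilon)$ such that the following holds. For any $\rho$ and any estimators $\hat Z_n$, all but countably many $\theta\in\Theta$ satisfy
$$\mathbb P_\theta\big(d_{tv}(\hat Z_n,Z^\pi_\theta)=1\big)=1\quad\text{for every }n.$$

In part 2 the learner may know everything except the number $\theta$. No choice of function class or data coverage removes the obstruction.

Combining these results with Lemma 3.2 gives the phase transition.

**Corollary 4.6.** The conclusions of Theorem 4.5 hold for every $\gamma<\gamma_c$. The conclusions of Theorems 4.2 and 4.3 hold for all $\gamma>\gamma_c$ outside a set of Hausdorff dimension zero.

## 5 Examples

**Sparse rewards.** Take one state, Bernoulli$(\theta)$ rewards and $\gamma=0.99$. Distinct reward words have distinct discounted sums, so $h_1=H_2(\theta)$. For $0<\theta\le0.0013$ we have $H_2(\theta)<\chi$, and the dimensions $H_2(\theta)/\chi$ are all different. By the last step in the proof of Theorem 4.5, any estimator has error one for all but countably many such $\theta$.

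**Many objectives.** Since $h_d\le\log|\mathcal R|$, a problem is subcritical whenever $d\chi>\log|\mathcal R|$. A Lebesgue density therefore requires an effective horizon of order at least $d/\log|\mathcal R|$.

**Exceptional discount factors.** Fair binary rewards have $\gamma_c=1/2$. At $\gamma=(\sqrt5-1)/2$, however, $h_1<\chi$ (Garsia, 1963), so Theorem 4.5 applies. The exceptions in Corollary 4.6 cannot all be removed.

**A prescribed discount factor.** Generic reward values can replace a generic discount factor.

**Proposition 5.1.** For every $\gamma$ there is a set $U_\gamma\subset\mathbb R$ of Hausdorff dimension zero with the following property. Consider a supercritical tabular problem with $d=1$. Suppose some recurrent pair has three possible rewards $r,r',r''$, drawn independently of the next state, with $(r''-r)/(r'-r)\notin U_\gamma$. Then the conclusions of Theorems 4.2 and 4.3 hold.

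## 6 Discussion and Future Work

For discrete rewards, TV guarantees under discounting depend on whether the rewards supply enough entropy. The failure of contraction is not itself an obstruction.

Our analysis leaves several questions open. It does not decide learnability exactly at the threshold. The constants $C_0$ and $\kappa$ are not explicit, so we obtain no bound in terms of the effective horizon. We also cannot certify that a particular number such as $0.99$ lies outside $E$, although Theorem 4.1, Theorem 4.5 and Proposition 5.1 apply to it.

## A Supporting Lemmas

### A.1 Entropy and Fair Pairs

For $Y\in\mathbb R^k$ and real $\sigma$, write $[Y]_\sigma=\lfloor2^{\lfloor\sigma\rfloor}Y\rfloor$ for the dyadic cell of $Y$ at level $\sigma$. We use two elementary facts freely. Refining by $w$ levels adds at most $k(w+1)$ bits. If one variable determines another up to $O(1)$ choices, the conditional entropy is $O(1)$.

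**Lemma A.1.** Let $Y=2^{-\sigma}Y_1+Y_2$, where $Y_1,Y_2$ are independent and $\mathbb E|Y_1|^2=O(1)$. For $w\ge0$,
$$H([Y]_{\sigma+w}\mid[Y]_\sigma)\ge H([Y_1]_w)-O(1).$$

*Proof.* Conditioning on $Y_2$ bounds the left side below by $H([Y]_{\sigma+w}\mid Y_2)-H([Y]_\sigma\mid Y_2)$. The first term is $H([Y_1]_w)+O(1)$. The second is $O(1)$, since a lattice variable of bounded variance has bounded entropy. ∎

For a finitely supported $X\in\mathbb R^k$ and an integer $\tau$, define
$$p_\tau(X)=\max\ \mathbb P\big(2^{-\tau-1}<|X-X'|_\infty\le2^{-\tau}\big).$$
The maximum is over exchangeable pairs $(X,X')$ with the given marginal. Given the unordered pair, $X$ is a fair choice between its two points.

**Lemma A.2.** Let $S$ be the sum of independent copies $X_1,\dots,X_M$ of $X$. For every integer $\sigma$,
$$M\big(H(X)-H([X]_\sigma)-k\big)-H(S)\le40kM^2\sum_{\tau\ge\sigma}p_\tau(X).$$

*Proof.* We first show that independent real variables $Y_1,\dots,Y_M$ with sum $\Sigma$ satisfy
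$$\int_{\mathbb R}H(\mathbf 1\{Y_i\ge u\}\mid\Sigma)\,du\le10\sum_j\mathbb E|Y_j-\mathbb EY_j|.\tag{1}$$
We may assume the means are zero. Let $b=\mathbf 1\{Y_i\ge u\}$ if $u>0$, and $b=\mathbf 1\{Y_i<u\}$ if $u<0$. Let $\mathcal A=\{|\Sigma|>|u|/2\}$. Then
$$H(b\mid\Sigma)\le\mathbb P(\mathcal A)+H(b\mathbf 1_{\mathcal A^c}).$$
The event $b\mathbf 1_{\mathcal A^c}=1$ forces both $|Y_i|\ge|u|$ and $|\Sigma-Y_i|\ge|u|/2$, and these two events are independent. Using $H_2(x)\le2\sqrt x$ and $2\sqrt{xy}\le x+y$, we get
$$H(b\mid\Sigma)\le\mathbb P(|\Sigma|>|u|/2)+\mathbb P(|Y_i|\ge|u|)+\mathbb P(|\Sigma-Y_i|\ge|u|/2).$$
The integral of the right side is $4\mathbb E|\Sigma|+2\mathbb E|Y_i|+4\mathbb E|\Sigma-Y_i|$. This proves (1).

For each $j\ge\sigma$, take a cubic grid of side $2^{-j}$ with an independent uniform shift. Let $\mathcal P_j$ be the common refinement of the grids at levels $\sigma,\dots,j$. Let $\mathcal C_j$ list the $\mathcal P_j$-cells of $X_1,\dots,X_M$.

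Fix the grids. A dyadic cell of level $\sigma$ meets at most $2^k$ cells of $\mathcal P_\sigma$. Hence the left side of the lemma is at most
$$H(X_1,\dots,X_M\mid\mathcal C_\sigma,S)=\sum_{j\ge\sigma}H(\mathcal C_{j+1}\mid\mathcal C_j,S).$$

Given $\mathcal C_j$, the list $\mathcal C_{j+1}$ is determined by bits comparing each coordinate of each $X_i$ with the cut points of the next grid. Bound the $j$th term by the sum of the conditional entropies of these bits. Averaging over the next shift replaces the sum over cut points by $2^{j+1}\int du$.

The $X_i$ remain independent given $\mathcal C_j$, so (1) applies in each coordinate. Let $X'$ be a conditionally independent copy of $X$ given its $\mathcal P_j$-cell. This pair is exchangeable, and $|X-X'|_\infty\le2^{-j}$. By Jensen's inequality, the averaged $j$th term is at most
$$10kM^2\,2^{j+1}\,\mathbb E|X-X'|_\infty\le10kM^2\,2^{j+1}\sum_{\tau\ge j}2^{-\tau}p_\tau(X).$$
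Summing over $j$ completes the proof. ∎

### A.2 The Exceptional Set

We need a version of the Erdős–Kahane argument for whole windows. Given $\lambda>1$, an integer $K\ge2$ and $\epsilon>0$, call the window $[jK,(j+1)K)$ *clean for $y$* if $\operatorname{dist}(y\lambda^t,\mathbb Z)\ge\epsilon$ for every integer $t$ in it. Call $y\in[1,\lambda^{3K}]$ *$J$-bad* if fewer than $J/K$ of the windows $0\le j<J$ are clean.

**Lemma A.3.** There is a set $E_0$ of Hausdorff dimension zero such that the following holds for $\gamma\notin E_0$ and $\lambda=1/\gamma$. For infinitely many $K$, there is $\epsilon>0$ such that no $y$ is $J$-bad once $J$ is large.

*Proof.* Restrict $\lambda$ to $[a,b]$ with rational $1<a<b$. Put $\Lambda=20Kb^{3K}$ and $\epsilon=1/(4\Lambda)$.

Suppose $y$ is $J$-bad. Choose $t_j$ in window $j$, witnessing that the window is not clean whenever that is the case. Let $x_j=y\lambda^{t_j}$, let $N_j$ be a nearest integer, and let $e_j=|x_j-N_j|$. Then
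$$x_{j+2}=x_{j+1}^{1+u}x_j^{-u},\qquad u=\frac{t_{j+2}-t_{j+1}}{t_{j+1}-t_j}\le2K .$$
We have $|\ln N_i-\ln x_i|\le2e_i/x_i$ and $x_{j+2}/x_j\le b^{3K}$. So for $j\ge j_0(K,a)$,
$$\big|N_{j+1}^{1+u}N_j^{-u}-x_{j+2}\big|\le\Lambda\max(e_j,e_{j+1}).$$

Given the times and $N_j,N_{j+1}$, there are thus at most $2\Lambda$ choices for $N_{j+2}$. There is at most one if none of the three windows is clean. Counting also the set of clean windows, the number of possible sequences $(t_j,N_j)_{j<J}$ is
$$O\big((2K)^J(2\Lambda)^{3J/K}\big).\tag{2}$$

The last two terms of such a sequence determine $\lambda$ to within $O(a^{-KJ})$. Therefore the set $\mathcal E_K$ of those $\lambda$ that admit a $J$-bad $y$ for infinitely many $J$ has dimension at most
$$\frac{\log(2K)+(3/K)\log(2\Lambda)}{K\log a}.$$
This tends to zero as $K\to\infty$, so $\liminf_K\mathcal E_K$ has dimension zero. Take reciprocals and the union over $a,b$. ∎

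We set $E=\{\gamma:\gamma^\ell\in E_0\text{ for some }\ell\ge1\}$, which also has dimension zero.

## B Missing Proofs

### B.1 Proof of Lemma 3.2

The value $h^*(A)$ depends only on the row space of $A$ over $\mathbb F(z)$. By the Smith normal form, this space has a basis consisting of rows of a unimodular matrix over $\mathbb F[z]$. With that choice, $A(\gamma)$ has rank $k$ for every $\gamma$, and $h(A(\gamma))\le h^*(A)$. Thus $h_k\le h_k^*$, which proves the first claim.

Now let $\gamma$ be transcendental over $\mathbb F$, and let $B$ have rank $k$. The space $\ker B\cap\mathbb F(\gamma)^d$ has dimension at most $d-k$ over $\mathbb F(\gamma)$. Hence some polynomial matrix $A$ of rank $k$ has $A(\gamma)$ vanishing on it.

Then $BG_n$ determines $A(\gamma)G_n$, which by transcendence determines $A(z)\sum_{t<n}r_tz^t$. So $h(B)\ge h^*(A)$, and $h_k=h_k^*$. Only countably many $\gamma$ are algebraic over $\mathbb F$. ∎

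### B.2 Decomposition into Tours

Treat $\ell$ consecutive steps as one step, with their discounted sum as the reward and discount factor $\gamma^\ell$. This preserves $G$ and multiplies $\chi$ and every $h(B)$ by $\ell$. We may therefore take $\ell=1$. When we consider $G_T$, an incomplete last group goes into the remainders below.

**Tours.** We use the splitting construction of Athreya and Ney (1978). Fix $\beta\in(0,\beta_0)$ and write the one-step kernel as $\beta\,q_s\otimes\nu+(1-\beta)P'_s$. Flag each time independently with probability $\beta$, and use the first component at flagged times.

If $t<t'$ are consecutive flags, the word $(r_{t+1},\dots,r_{t'})$ is a *tour*. Given the flags, the tours and the initial stretch of rewards are independent. The law $Q_L$ of a tour depends only on its length $L$.

**Coins.** A *coin* is a pair of words $u,u'$ in the support of one $Q_L$. Its *increment* is $\sum_{i=1}^L\gamma^i(u_i-u_i')$.

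Fix a finite, possibly empty, list of coins. Independently give each time a mark, equal to each listed coin with probability $\epsilon_0$ and blank otherwise. A tour is a *coin tour* if its opening flag is marked by a coin of the same length. Its word is then $u$ or $u'$ with equal probability. Other tours follow the residual law that makes the average over marks equal to $Q_L$. This law exists when $\epsilon_0$ is small.

Let $\omega=(\omega_t)$ be the i.i.d. sequence of flags and marks, and put
$$\eta=H(\omega_0)+\beta .$$

**Windows.** For $I=[a,a+m)$, let $V_I=\sum\gamma^{t-a}r_t$, summed over the non-coin tours whose two flags lie in $I$. Write $V_m=V_{[0,m)}$. These variables are uniformly bounded and have two properties.

- The law of $V_I$ given $\omega$ depends only on $\omega|_I$, in a translation-invariant way. It does not depend on the initial distribution.
- Given $\omega$, the $V_I$ for disjoint windows are independent of each other and of all rewards they do not include.

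**Lemma B.1.** $H(BV_m\mid\omega)\ge m(h(B)-\eta)-(2/\beta)\log|\mathcal R|$.

*Proof.* Use the stationary process, so that $H(BG_m)\ge mh(B)$. The variable $BG_m$ is determined by $\omega|_{[0,m)}$, by $BV_m$, by the outcomes of the coin tours, and by the rewards outside complete tours. On average there are at most $\beta m$ such outcomes and at most $2/\beta$ such rewards. ∎

Let $\mathcal O_k$ be the compact set of $k\times d$ matrices with orthonormal rows. For $B\in\mathcal O_k$, put $a_m(B)=H([BV_m]_{\chi m}\mid\omega)$. Applying Lemma A.1 to consecutive windows of length $m$ gives
$$a_n(B)\ge\lfloor n/m\rfloor\,\big(a_m(B)-O(1)\big).\tag{3}$$
Consequently $\alpha(B)=\lim_m a_m(B)/(\chi m)$ exists. Set $\alpha_k=\inf_{B\in\mathcal O_k}\alpha(B)$ and $\alpha_0=0$. We claim that
$$\liminf_{n\to\infty}\ \inf_{B\in\mathcal O_k}\frac{a_n(B)}{\chi n}\ge\alpha_k.\tag{4}$$

To see this, fix $\varepsilon>0$. Moving $B$ by at most $\gamma^m$ changes $a_m(B)$ by $O(1)$. So (3), with $m$ large depending on $B$, gives $a_n(B')\ge(\alpha_k-\varepsilon)\chi n$ for all large $n$ and all $B'$ in a neighborhood of $B$. A finite subcover proves (4).

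### B.3 Excess Entropy Fills a Direction

**Lemma B.2.** For $k\ge1$ and $B\in\mathcal O_k$,
$$\alpha(B)\ge\min\Big\{\frac{h(B)-\eta}{\chi},\ 1+\alpha_{k-1}\Big\}.$$

*Proof.* Suppose $\chi\alpha(B)<h(B)-\eta$. We show that $\alpha(B)\ge1+\alpha_{k-1}$.

*Step 1: a long block contains many fair pairs.* By Lemma B.1, there is $c>0$ such that, with $\sigma_m=\lceil(1+c)\chi m\rceil$ and $m$ large,
$$H(BV_m\mid\omega)-H([BV_m]_{\sigma_m}\mid\omega)\ge cm .$$

Given $\omega$, a sum of $M$ copies of $BV_m$ is determined by how often each reward occurs at each time. Its entropy is therefore at most $m|\mathcal R|\log(M+1)$. Fix $M$ with $cM>|\mathcal R|\log(M+1)$.

Let $\bar p_{m,\tau}$ be the average over $\omega$ of $p_\tau$ for the conditional law of $BV_m$. Lemma A.2 gives $c_1>0$ such that
$$\sum_{\tau\ge\sigma_m}\bar p_{m,\tau}\ge c_1m\quad\text{for all large }m.\tag{5}$$
Since $BV_m$ takes finitely many values, the terms vanish beyond some $\tau_m$. We need no bound on $\tau_m$.

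*Step 2: moving the pairs to one scale.* Let $N\ge\tau_m$ be real. To each $\tau\in[\sigma_m,\tau_m]$ assign the window $[a,a+m)$ with $a=\lfloor(N-\tau)/\chi\rfloor$. Then
$$2^{-N}\le\gamma^a2^{-\tau}<2^{\chi-N}.$$
At most $\chi+1$ values of $\tau$ give the same $a$. Keep the one with the largest $\bar p_{m,\tau}$, and then keep the best residue class of $a$ modulo $m$.

By (5), this leaves disjoint windows whose values $\bar p_{m,\tau}$ sum to at least $c_2=c_1/(\chi+1)$. They lie between the times $(N-\tau_m)/\chi-1$ and $N/\chi-cm$.

Fix an integer $n_0$. For any $J$, choose large $m_1<\dots<m_J$ with
$$cm_1\ge n_0+1,\qquad cm_{i+1}\ge\tau_{m_i}/\chi+1 .$$
These lengths do not depend on $N$. For all large $N$, the windows for all $J$ lengths are disjoint, and they precede
$$I_*=\big[\lfloor N/\chi\rfloor-n_0,\ \lfloor N/\chi\rfloor\big).$$

In each selected window $I$, couple $BV_I$ given $\omega$ with an exchangeable partner attaining $p_\tau$, and reveal the unordered pair. Call the window a *success* if the distance between its two points is in $(2^{-\tau-1},2^{-\tau}]$. Successes are independent, and their expected number is at least $c_2J$.

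Let $n\ge N/\chi$. Given $\omega$ and the pairs, each success contributes to $BV_n$ a constant plus $\pm2^{-N}\delta$, with an independent fair sign. Here $1/4\le|\delta|\le\sqrt k\,2^\chi$.

*Step 3: gaining one dimension.* Put $w=\chi n_0$ and $n_1=\lceil4^w\rceil$. Partition the unit sphere into finitely many pieces of diameter at most $1/n_1$.

Fix $\varepsilon>0$. By Chebyshev's inequality and the pigeonhole principle, we can choose $J$ so that, with probability at least $1-\varepsilon$, some $n_1$ successes have their directions $\delta/|\delta|$ in one piece. On this event, let $e$ be a unit vector in that piece. Let $\Pi:\mathbb R^k\to\mathbb R^{k-1}$ have orthonormal rows and kernel $\mathbb Re$.

Condition on $\omega$, on the pairs, and on all contributions to $BV_n$ except those $n_1$ signs and $V_{I_*}$. Then
$$BV_n=\text{const}+2^{-(N-w)}(Y_1+Y_2),\qquad Y_1=2^{-w}\sum_{i\le n_1}\pm\delta_i,\qquad Y_2=u\,BV_{I_*},$$
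where $u\in[1,2^\chi)$. The variables $Y_1,Y_2$ are independent and have bounded second moments. The $O(\cdot)$ terms below do not depend on $n_0$, $J$ or $N$.

Since $|\Pi Y_1|=O(2^{-w})$, the cell $[Y_1+Y_2]_w$ determines $[\Pi BV_{I_*}]_w$ up to $O(1)$ choices.

Next, the numbers $\langle e,\delta_i\rangle$ are bounded away from zero. By the Littlewood–Offord inequality (Erdős, 1945), their signed sum falls in any interval of bounded length with probability $O(n_1^{-1/2})$. So, given $Y_2$, each value of $[Y_1+Y_2]_w$ has probability $O(2^{-w})$.

Write the entropy of this cell as its mutual information with $Y_2$ plus its entropy given $Y_2$. The two observations give, under our conditioning,
$$H([Y_1+Y_2]_w)\ge H([\Pi BV_{I_*}]_w)+w-O(1).$$

The event we used and the matrix $\Pi$ are independent of $\omega|_{I_*}$, and $\Pi B\in\mathcal O_{k-1}$. Apply Lemma A.1, average, and use that conditioning reduces entropy. For all large $N\le\chi n$,
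$$H\big([BV_n]_N\mid[BV_n]_{N-w},\omega\big)\ge(1-\varepsilon)\Big(w+\inf_{B'\in\mathcal O_{k-1}}a_{n_0}(B')\Big)-O(1).$$
Sum over multiples $N$ of $w$, divide by $\chi n$, and let $n\to\infty$. Then let $\varepsilon\to0$ and $n_0\to\infty$, using (4). This gives $\alpha(B)\ge1+\alpha_{k-1}$. ∎

Induction on $k$ now yields
$$\alpha_d\ge\min\Big\{d,\ \min_{1\le k\le d}\Big(d-k+\frac{h_k-\eta}\chi\Big)\Big\}.\tag{6}$$

The next lemma turns this entropy bound into a bound on the mass of small cubes.

**Lemma B.3.** For each $\varepsilon>0$ there are $m$ and $c>0$ with the following property. For every $p\ge1$, the law of
$$W_p=\sum_{j<p}\gamma^{jm}V_{[jm,(j+1)m)}$$
given $\omega$ is a sum $g_\omega+b_\omega$ of nonnegative measures, where $\mathbb E\|b_\omega\|_1\le2^{-cp}$ and
$$g_\omega(Q)\le\gamma^{mp(\alpha_d-\varepsilon)}\quad\text{for every cube }Q\text{ of side }\gamma^{mp}.$$

*Proof.* Let $\iota_j$ be minus the logarithm of the probability, given $\omega$, of the realized cell $[V_{[jm,(j+1)m)}]_{\chi m}$. The $\iota_j$ are i.i.d., take finitely many values, and have mean $a_m=a_m(\mathrm{Id})$.

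Let $g_\omega$ be the part of the law on which $\sum_j\iota_j\ge p(a_m-1)$. Hoeffding's inequality bounds the rest.

Given the earlier summands, the event $W_p\in Q$ confines $V_{[jm,(j+1)m)}$ to a ball of radius $O(\gamma^m)$. This ball meets at most $C_1$ cells, with $C_1$ independent of $m$. Each cell contributes at most one to the conditional mean of $2^{\iota_j}$. Integrating out the summands in reverse order gives
$$\mathbb E\big[2^{\sum_j\iota_j}\mathbf 1\{W_p\in Q\}\mid\omega\big]\le C_1^p .$$
Thus $g_\omega(Q)\le2^{-p(a_m-1-\log C_1)}$. Take $m$ large. ∎

### B.4 Proof of Theorem 4.1

*Upper bound.* Fix $B$ of rank $k$ and $\varepsilon>0$. Choose $m$ with $H(BG_m)\le m(h(B)+\varepsilon)$, and let $\mathsf p$ be the stationary mass function of $BG_m$. Put $Y_j=B\sum_{t<m}\gamma^tr_{jm+t}$.

By the ergodic theorem, almost surely,
$$\prod_{j<N}\mathsf p(Y_j)\ge2^{-Nm(h(B)+2\varepsilon)}\quad\text{for all large }N.$$
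At most $2^{Nm(h(B)+2\varepsilon)}$ sequences satisfy this inequality. Each determines $BG$ to within $O(\gamma^{Nm})$, and so confines $G$ to $O(\gamma^{-Nm(d-k)})$ balls of radius $\gamma^{Nm}$. The stationary return therefore lies in a set of dimension at most $d-k+(h(B)+2\varepsilon)/\chi$.

The process with any other initial law couples with the stationary one after the first flag. Its return lies in countably many translates of the same set. Optimizing over $B$, $k$ and $\varepsilon$ gives a set of full mass and dimension at most $D$.

*Lower bound.* Use an empty list of coins. Given $\omega$, the return is $W_p$ plus an independent remainder. By Lemma B.3, after removing mass $2^{-cp}$ from $Z^\pi$, every cube of side $\gamma^{mp}$ has mass at most $\gamma^{mp(\alpha_d-\varepsilon)}$.

Take a set of dimension less than $\alpha_d-\varepsilon$. For any $p_0$ and $\delta>0$, it can be covered by cubes of sides $\gamma^{mp_i}$ with $p_i\ge p_0$ and $\sum_i\gamma^{mp_i(\alpha_d-\varepsilon)}\le\delta$. Its mass is at most $\delta+\sum_{p\ge p_0}2^{-cp}$, and hence zero.

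By (6), $\alpha_d\ge D-\eta/\chi$. Let $\varepsilon$ and $\beta$ tend to zero. ∎

### B.5 Proof of Theorem 4.2

*Step 1: choosing the coins.* Choose $\beta$ with $H_2(\beta)+\beta<\min_{k\ge1}(h_k-k\chi)$.

The increments of all coins span $\mathbb R^d$. Otherwise some nonzero row vector $B$ would annihilate them. With an empty list, $BV_m$ would then be a function of $\omega$, and Lemma B.1 would give $h_1\le H_2(\beta)+\beta$, a contradiction.

List coins whose increments $D_1,\dots,D_d$ form a basis. Take $\epsilon_0$ so small that $\eta<\min_{k\ge1}(h_k-k\chi)$. Then (6) gives $\alpha_d=d$.

*Step 2: Fourier decay.* Let $S_n$ be the discounted sum of the rewards in coin tours whose two flags lie in $[0,n)$. Let $\mu_{n,\omega}$ be its law given $\omega$. We use the Fourier kernel $e^{2\pi i\langle\xi,x\rangle}$. A tour of coin $i$ opening at time $t$ contributes the factor $|\cos(\pi\gamma^t\langle\xi,D_i\rangle)|$ to $|\hat\mu_{n,\omega}(\xi)|$.

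Call a window $(jK,(j+1)K]$ *stocked* if, for every listed coin, it contains both flags of a tour of that coin. Different windows are independent, and the failure probability decays exponentially in $K$. Take $K$ from Lemma A.3 so large that this probability is below $1/(8K)$. Except with probability exponentially small in $n$, at most $n/(4K^2)$ windows inside $[0,n)$ are unstocked.

Let $0<\eta_0\le1/(4K)$, and suppose $\chi n\le\log|\xi|\le(1+\eta_0)\chi n$. For some $i$, the number $|\langle\xi,D_i\rangle|$ is comparable to $|\xi|$. Write it as $y\lambda^{JK}$, with $\lambda=1/\gamma$ and $y\in[\lambda^K,\lambda^{2K})$. Then
$$n-O(1)\le JK\le(1+\eta_0)n+O(1),\qquad \gamma^t|\langle\xi,D_i\rangle|=y\lambda^{JK-t}.$$

For large $n$, Lemma A.3 gives at least $J/K$ time windows on which this quantity stays at distance at least $\epsilon$ from the integers. At most $n/(4K^2)+O(1)$ of them are not inside $[0,n)$. Discarding also the unstocked ones leaves $n/(2K^2)-O(1)$ windows. Each supplies a factor at most $\cos(\pi\epsilon)$.

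So there is $c>0$, independent of $\eta_0$, such that with probability $1-O(2^{-cn})$,
$$|\hat\mu_{n,\omega}(\xi)|=O(2^{-cn})\quad\text{whenever }\chi n\le\log|\xi|\le(1+\eta_0)\chi n.\tag{7}$$
Now fix $\eta_0\le\min\{1/(4K),\,c/(2d\chi)\}$. Take $m$ from Lemma B.3 with $\varepsilon=c/(2\chi)$.

*Step 3: decay in $L^1$.* Let $\varphi$ be a Schwartz function with $\hat\varphi=1$ on $|\xi|\le1$ and $\hat\varphi=0$ on $|\xi|\ge2$. Put $\varphi_j(x)=2^{jd}\varphi(2^jx)$ and $\psi_j=\varphi_{j+1}-\varphi_j$. We claim that for some $c'>0$, uniformly in the initial law and in $T\le\infty$,
$$\|\psi_j*\mathrm{Law}(G_T)\|_1=O(2^{-c'j})\qquad\text{for }0\le j\le(1+\eta_0/2)\chi T.\tag{8}$$

It suffices to consider large $j$. Let $n=mp$ be the largest multiple of $m$ with $(1+\eta_0/2)\chi n\le j$. Then $n\le T$, and the support of $\hat\psi_j$ lies in the range covered by (7). Given $\omega$, the variable $G_T$ is an independent sum of $W_p$, $S_n$ and a remainder.

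By Lemma B.3 and the rapid decay of $\psi_0$,
$$\|\psi_j*g_\omega\|_2^2\le\|\psi_j*g_\omega\|_\infty\|\psi_j*g_\omega\|_1=O\big(2^{jd}\gamma^{n(d-\varepsilon)}\big)=O(2^{cn}).$$
When (7) holds, Plancherel's theorem gives
$$\|\psi_j*g_\omega*\mu_{n,\omega}\|_2=O(2^{-cn/2}).$$

The measure $g_\omega*\mu_{n,\omega}$ is supported in a fixed ball. So the corresponding $L^1$ norm is $O(2^{-cn/2}+2^{-j})$, by Cauchy–Schwarz on a larger ball and rapid decay outside it. Convolving with the remainder does not increase this norm. The measure $b_\omega$ and the failure of (7) contribute exponentially small terms in expectation. Averaging over $\omega$ proves (8).

For $T=\infty$, (8) shows that $\varphi_j*\bar Z^\pi(s)$ is Cauchy in $L^1$. Its weak limit $\bar Z^\pi(s)$ therefore has a density.

*Step 4: the Bellman iterates.* Write $Z=\bar Z^\pi(s)$. The iterate $Z_T=[(\mathcal T^\pi)^Tf_0](s)$ is the law of $G_T+\gamma^TU$, where $U$ is independent and uniform on the cube. Put $j_1=\lfloor\chi T/2\rfloor$ and $j_2=\lfloor(1+\eta_0/2)\chi T\rfloor$. Then
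$$\|Z_T-Z\|_1\le\|Z_T-\varphi_{j_2}*Z_T\|_1+\|\varphi_{j_1}*(Z_T-Z)\|_1+\sum_{j_1\le j<j_2}\|\psi_j*Z_T\|_1+\sum_{j\ge j_1}\|\psi_j*Z\|_1 .$$

The first term is $O(2^{-j_2}\gamma^{-T})$, because translating the density of $U$ by $x$ changes it by $O(|x|)$ in $L^1$. The second is $O(2^{j_1}\gamma^T)$, because $|G_T+\gamma^TU-G|=O(\gamma^T)$. Both sums are $O(2^{-c'j_1})$ by (8). All four terms decay geometrically in $T$. ∎

### B.6 Proofs of Theorem 4.3 and Corollary 4.4

We telescope as in the finite-horizon analysis of Wu et al. (2023). Let $P_t=\mathbb E_{s\sim d_0}[(\mathcal T^\pi)^{T-t}\hat f_t](s)$, so that $P_T=\hat f$.

Both $P_t$ and $P_{t-1}$ run the true process for $T-t$ steps. The first then draws its continuation from $\hat f_t$, and the second from $\mathcal T^\pi\hat f_{t-1}$. Hence
$$d_{tv}(P_t,P_{t-1})\le\mathbb E_{s\sim d_{T-t}}\,d_{tv}\big(\hat f_t(s),[\mathcal T^\pi\hat f_{t-1}](s)\big)\le\sqrt{w_{T-t}}\,\zeta .$$
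Summing over $t$ and applying Theorem 4.2 to $P_0$ proves Theorem 4.3.

For part 1 of the corollary, the quoted MLE bound and a union bound over rounds give $\zeta^2\le10T\ln(NT/\delta)/n$.

For part 2, the TV error of an empirical backup at $s$ is at most that of the empirical law of $(r,x')$ at $s$. So one random $\zeta$ with $\mathbb E\zeta=O(n^{-1/2})$ works for all rounds. ∎

### B.7 Proof of Theorem 4.5

Part 1 holds because $D<d$ in Theorem 4.1.

For part 2, let $k$ be minimal with $h_k<k\chi$, and choose $B$ of rank $k$ with $h(B)<k\chi$. Let $\mathbb K$ be the countable field generated by $\gamma$ and the coordinates of $B\mathcal R$. Choose $v$ with $|v|\le\varepsilon$ so that some coordinate of $Bv$ lies outside $\mathbb K$.

*Entropy of the perturbation.* Let $b_t$ be the Bernoulli$(\theta)$ variables defining $M_\theta$, and let $R_n=\sum_{t<n}\gamma^tb_t\in\mathbb K$. By the choice of $v$, the vector $BG_n+R_nBv$ determines both $R_n$ and $BG_n$. The entropy rates of $M_\theta$ thus satisfy
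$$h^\theta(B)=h(B)+g(\theta),\qquad g(\theta)=\lim_nH(R_n)/n .$$
Conditioning on the $b_t$ also shows that $h^\theta(B')\ge h(B')$ for every $B'$.

The MDP $M_\theta$ with its rewards multiplied by $B$ satisfies Assumption 2.1. Apply Theorem 4.1 to it. By minimality of $k$, the terms of rank below $k$ are at least $k$. Hence the image of $Z^\pi_\theta$ under $B$ has dimension
$$\min\{k,\ (h(B)+g(\theta))/\chi\}.$$

*Uncountably many dimensions.* We have $g(0)=0$, and a monotone coupling gives $|g(\theta)-g(\theta')|\le H_2(|\theta-\theta'|)$. So $g$ is continuous.

Choose $L$ with $\gamma^L<1/2$. Given the $b_t$ with $t$ not divisible by $L$, the sum $R_n$ determines the others. Thus $g(\theta)\ge H_2(\theta)/L>0$ for $0<\theta<1$.

By the intermediate value theorem, there is an uncountable $\Theta\subset(0,\min\{\varepsilon,1\})$ on which $g$ is injective and $h(B)+g<k\chi$. The laws $Z^\pi_\theta$ for $\theta\in\Theta$ are pairwise singular, since their images have different dimensions.

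*Failure of every estimator.* Fix $n$ and $\theta_0\in\Theta$, and let $\bar m=\mathbb E_{\theta_0}\hat Z_n$. The parts of $\bar m$ that are absolutely continuous with respect to the different $Z^\pi_\theta$ are pairwise singular. Their masses sum to at most one, so only countably many are nonzero.

For every other $\theta$, there is a Borel set $A_\theta$ with $Z^\pi_\theta(A_\theta)=1$ and $\bar m(A_\theta)=0$. Then $\hat Z_n(A_\theta)=0$ almost surely under $\theta_0$. The laws of the dataset for $\theta\in(0,1)$ are mutually absolutely continuous, so the same holds under $\theta$. Take the union of the countable exceptional sets over $n$. ∎

### B.8 Proof of Proposition 5.1

The condition $\gamma\notin E$ was used only to find clean windows in Step 2 of Section B.5. We give another way to find them.

Fix $\lambda=1/\gamma$ in the proof of Lemma A.3. A sequence $(t_j,N_j)_{j<J}$ now determines $y$ to within $O(\lambda^{-KJ})$. So the ratios of two $J$-bad numbers are covered by intervals of length $O(\lambda^{-KJ})$, whose number is at most the square of (2).

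Let $\mathcal U_K$ be the set of $u$ such that $|u|$ is such a ratio for infinitely many $J$. Its dimension tends to zero as $K\to\infty$. Let $U_\gamma$ be the union of the sets $\liminf_K\mathcal U_K$ formed for $\gamma,\gamma^2,\dots$. It has dimension zero.

With positive probability, a tour visits the given recurrent pair at an unflagged time. Changing that one reward produces two coins with increments $D_1\ne0$ and $uD_1$, where $u=(r''-r)/(r'-r)$. List both coins.

Since $u\notin U_\gamma$, we can take $K$ arbitrarily large with $u\notin\mathcal U_K$ and $\lambda^{-K}\le|u|\le\lambda^K$. For large $J$ and every $y\in[\lambda^K,\lambda^{2K})$, at least one of $y$ and $|u|y$ is then not $J$-bad. Using the corresponding coin proves (7), and the rest of the argument is unchanged. ∎
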